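# The Trade-off Between Loss and Sampling Error in Implicit Metropolis-Hastings

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit Metropolis-Hastings algorithm corrects a Markov proposal with a learned pairwise discriminator, and its guarantee bounds the sampling error by the discriminator's excess loss. We determine how far this guarantee can be improved when the discriminator is learned from $n$ independent pairs, the dimension is $D$, and the density ratio is $\beta$-smooth. Among learners with worst-case excess loss at most $\Delta\le1$, the least worst-case total variation error is of order $n^{-\beta/(2\beta+D)}+(n\Delta)^{-\beta/(2D)}$. This error grows as the loss is forced down. Every learner with rate-optimal loss gives a polynomially suboptimal sampler, and for $D\ge2\beta$ an optimal sampler requires an excess loss that does not tend to zero. Finally, we show that the resulting algorithm is optimal, up to a factor $(\log n)^{1/4}$, among all samplers that call the proposal equally often.

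## 1 Introduction

An implicit generative model can be sampled but has no tractable density. One way to improve it is to train a discriminator and filter the samples with the estimated density ratio (Azadi et al., 2018; Turner et al., 2018). Neklyudov, Egorov and Vetrov (2019) extended this approach to Markov proposals with the implicit Metropolis-Hastings (IMH) algorithm. They bounded the total variation error of its stationary distribution by a multiple of the square root of the discriminator's excess loss. On this basis they train the discriminator by minimizing the loss.

With a finite sample, the excess loss cannot reach zero. A Markov proposal needs a discriminator of two points, so the loss decays at the slow rate of dimension $2D$, although the target lives in dimension $D$. General perturbation bounds also pass through an error of the whole kernel (Mitrophanov, 2005; Birrell and Rey-Bellet, 2018), as does the analysis of contrastively learned kernels by Xu (2026). The bounds of Husain et al. (2026) concern the refinement of a fixed distribution. To our knowledge, it was not known whether IMH must inherit the rate of the loss, or whether minimizing the loss gives the best sampler.

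We show that the answer to both questions is no, and we find the exact order of the trade-off. The chain averages out noise in the discriminator, but it does not average out bias. The loss charges for both, so a small loss forces a harmful amount of bias.

The closest earlier ideas come from nonparametric statistics. Undersmoothing helps plug-in estimation of functionals (Goldstein and Messer, 1992). Bickel and Ritov (2003) showed that a rate-optimal estimator cannot be plugged efficiently into all bounded linear functionals. Low (1995) and Derumigny and Schmidt-Hieber (2023) proved that bias-variance trade-offs are unavoidable. Our problem differs in two ways. The unknown proposal selects the functionals that matter, and the estimate passes through a bounded, non-smooth acceptance test.

Our contributions are the following.

- We construct targets and proposals on which a small excess loss forces a large sampling error, for every learner (Section 3.2).
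- We give a learner that matches this lower bound for every smoothness, dimension and loss level. It improves polynomially on any rate that the bounds of Neklyudov et al. (2019) can certify (Sections 3.3 and 3.4).
- We prove a nearly matching lower bound for arbitrary samplers, and a weaker one for adaptive training (Section 4).

## 2 Background

### 2.1 The implicit Metropolis-Hastings algorithm

Let $\mathcal X=[0,1]^D$ and write $f^\top(x,y)=f(y,x)$. For a target density $p$ and a proposal density $q$, put
$$\mu(x,y)=p(x)q(y\mid x),\qquad \eta=\frac{\mu}{\mu+\mu^\top}.$$
A discriminator is a measurable function $d:\mathcal X^2\to[b,1]$ with $b>0$. From the state $x$, IMH draws $y\sim q(\cdot\mid x)$ and moves there with probability $a(x,y)=\min\{1,d(y,x)/d(x,y)\}$.

Let $t_1$ be the law after one step from $p$. If $q\ge\varepsilon$, each step contracts total variation by the factor $1-b\varepsilon$. Hence there is a unique stationary law $t_\infty$, and
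$$\tfrac12\|t_1-p\|_{TV}\le\|t_\infty-p\|_{TV}\le\tfrac1{b\varepsilon}\|t_1-p\|_{TV}.\tag{1}$$
The right inequality is from Neklyudov et al. (2019). The left one follows from $\|t_1-t_\infty\|_{TV}\le\|p-t_\infty\|_{TV}$.

Put $\bar d=d/(d+d^\top)$ and $w(t)=1/\max\{t,1-t\}$. Then $a=(1-\bar d)w(\bar d)$ and $a^\top=\bar d\,w(\bar d)$, so
$$p(x)-t_1(x)=\int(\mu a-\mu^\top a^\top)\,dy=\int(\mu+\mu^\top)(\eta-\bar d)\,w(\bar d)\,dy.\tag{2}$$

Neklyudov et al. (2019) use two losses, the upper bound loss (UB) and the Markov cross-entropy (MCE):
$$\int\mu\Big[\log\frac{d^\top}{d}+\frac{d^\top}{d}\Big],\qquad \int\mu\big[-\log d-\log(1-d^\top)\big].$$
Both are minimized by $d=\eta$. We write $\mathcal E(d)$ for the excess over the minimum. Their guarantees are
$$\|t_1-p\|_{TV}\le B(d):=\int\Big|\mu-\mu^\top\frac d{d^\top}\Big|,\qquad \|t_\infty-p\|_{TV}^2\le\frac{4+2b}{3\varepsilon^2b^3}\,\mathcal E_{\rm UB}(d).\tag{3}$$

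### 2.2 Learning the discriminator from pairs

Fix $\beta>0$, $L>0$ and $M>1$. Let $\mathcal P$ be the class of pairs $(p,q)$ such that
$$\mu\text{ is continuous},\qquad 1/M\le\mu\le M,\qquad \|\eta-\tfrac12\|_{C^\beta}\le L.$$
The Hölder norm bounds the derivatives up to order $\ell=\lceil\beta\rceil-1$, and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. Only the ratio has controlled smoothness. The densities may be arbitrarily intricate, which is the case in which one needs an implicit proposal. On $\mathcal P$ the density ratio is bounded, and (1) holds with $\varepsilon=M^{-2}$.

A *learner* is a possibly randomized map from $n$ independent draws from $\mu$ to a discriminator. This covers single-pass stochastic gradient descent with any architecture. The learner may know $\beta,L,M$ and may choose $b$. We measure it by
$$\mathrm{Loss}=\sup_{\mathcal P}\mathbb E\,\mathcal E(d),\qquad \mathrm{Err}=\sup_{\mathcal P}\mathbb E\|t_\infty-p\|_{TV}.$$

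Throughout, the positive constants $c,C$ and those in $\asymp$ depend only on $D,\beta,L,M$, and $n$ exceeds such a constant. All results hold for both losses, because we use only the following facts (Appendix A):
$$\mathcal E(d)\ge c\|\bar d-\eta\|_2^2\ \text{ always},\qquad \mathcal E(d)\le C_b\|d-\eta\|_2^2\ \text{ if }d+d^\top=1.\tag{4}$$
Here $C_b$ may also depend on $b$.

## 3 The Trade-off Between Loss and Sampling Error

We want to find
$$\mathrm{Err}^*(n,\Delta)=\inf\{\mathrm{Err}:\ \text{learners with }\mathrm{Loss}\le\Delta\}.$$
We first identify the smallest possible loss, then bound $\mathrm{Err}^*$ from below, and then build a learner that attains the bound.

### 3.1 What the loss can certify

Put $\Delta_n=n^{-\beta/(\beta+D)}$. A standard argument gives the following baseline.

**Proposition 1.** *Every learner satisfies*
$$\mathrm{Loss}\ge c\Delta_n,\qquad \sup_{\mathcal P}\mathbb E\,B(d)\ge c\sqrt{\Delta_n},\qquad \mathrm{Err}\ge c\,n^{-\beta/(2\beta+D)}.$$

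The proof is in Appendix B. Thus neither bound in (3) can certify a rate faster than $\sqrt{\Delta_n}=n^{-\beta/(2\beta+2D)}$, whatever its constant.

### 3.2 A small loss forces a large error

**Proposition 2.** *Let $\Delta\in[\Delta_n,\infty]$. Every learner with $\mathrm{Loss}\le\Delta$ satisfies*
$$\mathrm{Err}\ge c\,(n\min\{\Delta,1\})^{-\beta/(2D)}.$$

The proof, in Appendix C, uses the example
$$\mu(x,y)=\big[1+\lambda(\tau(x)-\tau(y))\phi(x,y)\big]\,\big[1+\gamma\phi(x,y)\big].\tag{5}$$
Here $\phi$ is a random antisymmetric pattern at a scale $h$, the amplitude is $\gamma\asymp h^\beta$, and $\lambda$ is a small constant. The random pattern $\tau$ is far too fine to be learned.

The first factor is symmetric, so $\tau$ does not appear in the density ratio. It does affect the chain. Up to a fixed weight, one step changes the mean of $\tau$ by a multiple of $\int a\phi+\gamma\int a\phi^2$. The second term is of order $\gamma$ for every discriminator, because $a+a^\top\ge1$. To cancel it, $a$ must have correlation of order $\gamma$ with $-\phi$. When the data say little about $\phi$, this requires amplifying a noisy estimate, which raises the loss.

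### 3.3 Letting the chain average the noise

The bound $B(d)$ takes absolute values before integrating over $y$, so it misses the cancellation in (2). To use this cancellation, we need an estimate with small bias and short-range noise. We write $z=(x,y)$ and use the sup-norm on $\mathcal X^2$.

**Proposition 3.** *There is a constant $A$ with the following property. From $s$ pairs one can compute a function $W:\mathcal X^2\to[-A,A]$ such that, with $h=s^{-1/(2D)}$,*
$$|\mathbb EW(z)-\eta(z)|\le Ch^\beta,\qquad |\mathrm{Cov}(W(z),W(z'))|\le C\big(h^{2\beta}+e^{-c|z-z'|/h}\big).$$

The function $W$ is a local polynomial interpolant (Appendix D). Holzmann and Meister (2024) obtain the same order of bias under a rough design with nearest-neighbour polynomial fits.

An unbiased discriminator is not enough, because the factor $w(\bar d)$ in (2) turns noise into bias. We therefore convert the noise into coin flips, whose law is known, and invert the distortion. Correcting a Metropolis test for noise of known law goes back to the penalty method (Ceperley and Dewing, 1999).

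From now on our learner uses $b=1/(4+4M^2)$, so that $\eta\in[4b,1-4b]$. Let $\Lambda=4A+6$. Take independent coins $\xi_1,\dots,\xi_N\in\{-\Lambda,\Lambda\}$ with common mean $v$, where $|v|\le\Lambda/2$. Let $T$ be their average $\bar\xi$ clipped to $[b,1-b]$. Define
$$g(v)=\frac{\mathbb E_v[Tw(T)]}{\mathbb E_v[w(T)]},\qquad\text{so that}\qquad \mathbb E_v[(\eta-T)w(T)]=(\eta-g(v))\,\mathbb E_vw(T).\tag{6}$$

**Proposition 4.** *There is a constant $N_0$ such that for every $N\ge N_0$ there is a twice differentiable $\Gamma:[4b,1-4b]\to[0,1]$ with*
$$|\Gamma(t)-t|\le C/N,\qquad|\Gamma'|\le2,\qquad|\Gamma''|\le C,\qquad|g(v)-t|\le C|v-\Gamma(t)|$$
*for all $t$ and all $|v|\le\Lambda/2$.*

The proof is in Appendix E. The bound on $\Gamma''$ is uniform in $N$ despite the kink of $w$. It is therefore enough to linearize $\Gamma$ at a pilot estimate.

> **Algorithm 1.** Learning a discriminator for sampling
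>
> **Input:** $n$ pairs and an integer $N\in[N_0,2/\Delta_n]$.
>
> 1. Split half of the pairs into $\lceil1/\Delta_n\rceil$ equal batches. Average their functions $W$ and clip to $[4b,1-4b]$. Call the result $\eta_0$.
> 2. Split the other half into $N$ batches of equal size $s$. Compute $W_1,\dots,W_N$ and put $h=s^{-1/(2D)}$. In both steps, discard any remainder.
> 3. Set $V_j=\Gamma(\eta_0)+\Gamma'(\eta_0)(W_j-\eta_0)$. Note that $|V_j|\le\Lambda/2$.
> 4. Partition $\mathcal X^2$ into cubes $Q$ of side at most $h$. Draw independent $U_{j,Q}$ uniformly from $[-\Lambda,\Lambda]$. For $z\in Q$, set $\xi_j(z)=\Lambda$ if $U_{j,Q}\le V_j(z)$, and $\xi_j(z)=-\Lambda$ otherwise.
> 5. Let $T(z)$ be the average of the $\xi_j(z)$, clipped to $[b,1-b]$.
>
> **Output:** $d(x,y)=T(x,y)$ if $x_1<y_1$, $\ d(x,y)=1-T(y,x)$ if $x_1>y_1$, and $d(x,y)=1/2$ otherwise.

**Proposition 5.** *Algorithm 1 satisfies, for a constant $C_1$,*
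$$\mathrm{Loss}\le C_1/N,\qquad \mathrm{Err}\le C\big[(N/n)^{\beta/(2D)}+(nN)^{-1/4}+\Delta_n\big].$$

The proof is in Appendix F. The coins are drawn once, during training, and IMH itself is run unchanged.

### 3.4 The optimal trade-off

For $\Delta\ge C_1\Delta_n$, take
$$N=\big\lceil\max\{N_0,\ C_1/\Delta,\ n^{(2\beta-D)/(2\beta+D)}\}\big\rceil.$$
Then $N\le2/\Delta_n$ and $\mathrm{Loss}\le\Delta$. At $N=n^{(2\beta-D)/(2\beta+D)}$, the first two error terms in Proposition 5 both equal $n^{-\beta/(2\beta+D)}$, which exceeds $\Delta_n$. The first term increases with $N$ and the second decreases. Combining Propositions 1, 2 and 5 gives the main result.

**Theorem 1.** *For all $\beta>0$, $D\ge1$ and $\Delta\in[C\Delta_n,\infty]$,*
$$\mathrm{Err}^*(n,\Delta)\asymp n^{-\beta/(2\beta+D)}+(n\min\{\Delta,1\})^{-\beta/(2D)}.$$

**Table 1:** The ends of the trade-off, up to constants. The Loss column gives the least loss compatible with the stated error.

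| Goal | Loss | Err | Pairs needed for error $\delta$ |
|---|---|---|---|
| Best loss | $n^{-\beta/(\beta+D)}$ | $n^{-\beta/(2\beta+2D)}$ | $\delta^{-2-2D/\beta}$ |
| Best error, $D\le2\beta$ | $n^{-(2\beta-D)/(2\beta+D)}$ | $n^{-\beta/(2\beta+D)}$ | $\delta^{-2-D/\beta}$ |
| Best error, $D\ge2\beta$ | $1$ | $n^{-\beta/(2D)}$ | $\delta^{-2D/\beta}$ |

The guarantee (3) thus has the right order for learners with optimal loss, but these learners are always polynomially suboptimal for sampling. For $D\ge2\beta$ they need $\delta^{-2}$ times as many pairs as necessary.

### 3.5 Relation to independent proposals

The conflict is specific to Markov proposals. If $q(y\mid x)=q(y)$, then $p/q$ is proportional to $\eta/(1-\eta)$ at any fixed $y$. So $p/(p+q)$ is a $\beta$-smooth function of $D$ variables, and standard regression estimates it with mean squared error $Cn^{-2\beta/(2\beta+D)}$. With a clipped, factorized discriminator, (3) then gives the error $Cn^{-\beta/(2\beta+D)}$. This is optimal, since the last bound of Proposition 1 is proved with an independent proposal.

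## 4 Other Samplers and Other Training Schemes

### 4.1 Arbitrary samplers

One may hope to remove the term $n^{-\beta/(2D)}$ by abandoning the Metropolis test. Define a *$k$-call sampler* as any randomized procedure that receives the $n$ pairs, calls the proposal at $k$ adaptively chosen points, and outputs any point of $\mathcal X$. Let $\hat p$ be the law of its output given the training pairs.

**Theorem 2.** *For $1\le k\le n^{1/8}$, every $k$-call sampler satisfies*
$$\sup_{\mathcal P}\mathbb E\|\hat p-p\|_{TV}\ge c\big[n^{-\beta/(2\beta+D)}+(nk)^{-\beta/(2D)}\big].$$

The proof is in Appendix G. With Algorithm 1, IMH is within $1/n$ of $t_\infty$ after $k=\lceil C\log n\rceil$ steps from any start. Among samplers with this many calls, it is therefore rate-optimal for $D<2\beta$. For $D\ge2\beta$ it is optimal within the factor $(\log n)^{\beta/(2D)}\le(\log n)^{1/4}$.

### 4.2 Adaptive training

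Theorem 1 assumes one proposal per data point, whereas in practice data points are often reused. We do not know the exact trade-off in that setting. The following bound applies to every training scheme.

**Proposition 6.** *Let $\beta<2D$. Suppose the discriminator is computed from any fixed finite number of draws from $p$ and from $m\ge1$ adaptive calls of the proposal at arbitrary points. Then $\mathrm{Err}\ge c\,m^{-\beta/(2D-\beta)}$.*

The proof is in Appendix H. So adaptivity can raise the exponent $\beta/(2D)$ at most to $\beta/(2D-\beta)$.

## 5 Conclusion

We determined the minimax sampling error of IMH at every level of the discriminator loss. For independent proposals, the bound of Neklyudov et al. (2019) gives the optimal rate. For Markov proposals, the optimal loss and the optimal error are incompatible, and the best sampler uses a noisy discriminator with small bias. These are worst-case statements over a smoothness class. The exact rates under adaptive training remain open, as does the size of the effect for neural discriminators on real data.

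## A Proof of the inequalities (4)

For UB, let $u=\operatorname{logit}\bar d-\operatorname{logit}\eta$. Exchanging $x$ and $y$ gives $\int\mu\,d^\top/d=\int\mu^\top d/d^\top=\int\mu e^u$. Hence
$$\mathcal E(d)=\int\mu\,(e^u-1-u).$$
The first inequality follows from $e^u-1-u\ge c\min\{1,u^2\}\ge c(\bar d-\eta)^2$. If $d+d^\top=1$, then $d\in[b,1-b]$ and $|u|\le C_b|d-\eta|$, which gives the second.

For MCE, $\mathcal E(d)=\int(\mu+\mu^\top)\,\mathrm{kl}(\eta\|d)$, where $\mathrm{kl}$ is the Bernoulli divergence. It satisfies
$$2(d-\eta)^2\le\mathrm{kl}(\eta\|d)\le\frac{(d-\eta)^2}{d(1-d)}.$$
It remains to check that $|\bar d-\eta|\le2(|d-\eta|+|d^\top-\eta^\top|)$. If $d+d^\top<1/2$, the right side is at least 1. Otherwise, use
$$\bar d-\eta=\frac{(1-\eta)(d-\eta)-\eta(d^\top-\eta^\top)}{d+d^\top}.\qquad\square$$

## B Proof of Proposition 1

**Bumps.** Fix a $C^\infty$ function $\psi$ supported in $[1/4,3/4]^D$ and odd about the centre of that cube, with $|\psi|\le1$ and $|\psi|=1$ on some ball. Put $\nu=\int\psi^2$. Call $h$ *admissible* if $1/h$ is an even integer at least 4. Split $\mathcal X$ into *coarse cubes* of side $h$, and let $\psi_i$ be $\psi$ moved to cube $i$ by rescaling its argument.

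Put $\gamma=c_0h^\beta$. In every family below, the derivatives of $\eta-1/2$ of order $j\le\lceil\beta\rceil$ are bounded by $C\gamma h^{-j}$. So the Hölder condition holds once the constant $c_0\le1$ is small. All signs $\sigma$ and $\omega$ below are independent and uniform. Expectations include them, and so bound suprema over $\mathcal P$ from below.

The next lemma is a form of Assouad's argument (see Tsybakov, 2009).

**Lemma 1.** *Let $\phi=\sum_e\sigma_ef_e$, where the $f_e:\mathcal X^2\to[-1,1]$ have mean zero and disjoint supports of measure at most $V$. Let $\hat\phi$ be the posterior mean of $\phi$ given $n$ draws from $1+\gamma\phi$. Then $\mathbb E\|\hat\phi\|_2^2\le2n\gamma^2V$. If $8n\gamma^2V\le1$, every estimator $f$ has $\mathbb E\|f-\phi\|_1\ge\frac12\|\phi\|_1$.*

*Proof.* Let $\hat\sigma_e$ be the posterior mean of $\sigma_e$. Revealing the other signs can only increase $\mathbb E\hat\sigma_e^2$. Given those signs, let $P_\pm$ be the densities of the sample for $\sigma_e=\pm1$. The second moment of the posterior mean is then
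$$\frac12\int\frac{(P_+-P_-)^2}{P_++P_-}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le n\int\big(\sqrt{1+\gamma f_e}-\sqrt{1-\gamma f_e}\big)^2\le2n\gamma^2V.$$
This proves the first claim. On the support of $f_e$, the posterior mean of $|f-\sigma_ef_e|$ is at least $(1-|\hat\sigma_e|)|f_e|$. The second claim follows because $\mathbb E|\hat\sigma_e|\le1/2$. $\square$

**The first two bounds.** Take $\mu=1+\gamma\phi$ with
$$\phi(x,y)=\sum_{i<j}\sigma_{ij}\big(\psi_i(x)\psi_j(y)-\psi_j(x)\psi_i(y)\big).\tag{7}$$
Then $\eta=(1+\gamma\phi)/2$, we may take $V=2h^{2D}$, and $\|\phi\|_1\ge\int\phi^2=\nu^2(1-h^D)\ge\nu^2/2$. The largest admissible $h$ with $8n\gamma^2V\le1$ has $\gamma\asymp\sqrt{\Delta_n}$. Lemma 1 gives $\mathbb E\|\bar d-\eta\|_1\ge c\sqrt{\Delta_n}$. Now apply (4) with Jensen's inequality, and note that
$$B(d)=\int(\mu+\mu^\top)\frac{|\eta-\bar d|}{1-\bar d}\ge c\|\bar d-\eta\|_1.$$

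**The third bound.** Take $q\equiv1$ and $p=1+\gamma\sum_i\sigma_i\psi_i$. Here $V=h^D$, so Lemma 1 applies with $\gamma\asymp n^{-\beta/(2\beta+D)}$. Since $q$ is fixed, $t_\infty$ is determined by the learner's output. The density of its absolutely continuous part is therefore an estimator of $p$, and $\mathrm{Err}\ge c\gamma$. The same argument applies to the law $\hat p$ of any $k$-call sampler. $\square$

## C Proof of Proposition 2

**The family.** Split $\mathcal X$ also into $R$ equal *fine cubes*, carrying copies $\tilde\psi_l$ of $\psi$. Put $\tau=\sum_l\omega_l\tilde\psi_l$, and note that $\tau^2$ is not random. We write $o(1)$ for terms that vanish as $R\to\infty$ with all other parameters fixed, uniformly in the signs and the observations. For $f$ in any bounded equicontinuous family,
$$\int\tau f=o(1),\qquad\int\tau^2f=\nu\int f+o(1).\tag{8}$$

Define $\mu$ by (5), with $\phi$ from (7). Perturbing a design and a regression function with the same signs is a known device in functional estimation (Robins et al., 2009). Here the correlation between them is modulated by $\tau$.

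The function $\phi$ integrates to zero in each argument, and $(\tau(x)-\tau(y))\phi^2$ is antisymmetric. Hence $\int\mu=1$. The first factor of (5) is symmetric, so $\eta=(1+\gamma\phi)/2$. For small constants $\lambda$ and $c_0$, every such instance lies in $\mathcal P$.

**The flow.** Let $J=\int\tau\,(p-t_1)$. By (1), $|J|\le4\|t_\infty-p\|_{TV}$. By (2), with $\theta=\tau(x)-\tau(y)$,
$$J=\int\theta\mu a=\int a\,(1+\gamma\phi)(\theta+\lambda\theta^2\phi).$$
Condition on $\sigma$, the data and the learner's randomness, which fixes $a$. The likelihood involves $\omega_l$ only for the at most $2n$ fine cubes that contain training points. The other $\omega_l$ remain independent and uniform. So, outside a set of pairs of measure $o(1)$, $\theta$ has conditional mean 0 and second moment $\kappa:=\tau(x)^2+\tau(y)^2$. Therefore
$$\mathbb EJ=\lambda\,\mathbb E\int\kappa a\phi+\lambda\gamma\,\mathbb E\int\kappa a\phi^2+o(1).$$
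Since $\kappa\phi^2$ is symmetric and $a+a^\top\ge1$, (8) gives $\int\kappa a\phi^2\ge\frac12\int\kappa\phi^2\ge\nu^3/2-o(1)$. Thus
$$\frac4\lambda\,\mathrm{Err}\ge\frac{\gamma\nu^3}2-\Big|\mathbb E\int\kappa a\phi\Big|-o(1).\tag{9}$$

**The correlation.** With probability $1-o(1)$, the $2n$ training points lie in distinct fine cubes. On that event, averaging the likelihood over $\omega$ gives $\prod_i(1+\gamma\phi(z_i))$. So the joint law of $\sigma$ and the data is within $o(1)$, in total variation, of the model in Lemma 1. Expectations of bounded functions transfer between the two models up to $o(1)$.

By antisymmetry, $\int\kappa a\phi=\frac12\int\kappa(a-a^\top)\phi$. Replace $\phi$ by its posterior mean, and use $\kappa\le2$, Cauchy-Schwarz and Lemma 1:
$$\Big|\mathbb E\int\kappa a\phi\Big|\le2\gamma\big(nh^{2D}\,\mathbb E\|a-a^\top\|_2^2\big)^{1/2}+o(1).\tag{10}$$
Moreover, $|a-a^\top|=|1-2\bar d|\,w(\bar d)\le\min\{1,\,4|\bar d-\eta|+2\gamma\}$. By (4),
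$$\mathbb E\|a-a^\top\|_2^2\le C(\Delta'+\gamma^2),\qquad \Delta'=\min\{\Delta,1\}.$$

**The scale.** Take the largest admissible $h$ with $nh^{2D}\Delta'\le c_1$, where $c_1\le1$ is a small constant. Then $\gamma^2\le(n\Delta_n)^{-\beta/D}=\Delta_n\le\Delta'$. So (10) is at most $C\sqrt{c_1}\,\gamma+o(1)\le\gamma\nu^3/4+o(1)$. Letting $R\to\infty$ in (9) gives $\mathrm{Err}\ge c\gamma\asymp(n\Delta')^{-\beta/(2D)}$. $\square$

## D Proof of Proposition 3

Flip a fair coin for each pair. On heads keep the pair with label 1, and on tails reverse it and give it label 0. The resulting points $Z_i$ have density $(\mu+\mu^\top)/2\ge1/M$, and their labels have conditional mean $\eta(Z_i)$.

Let $r$ be the dimension of the space of polynomials of degree at most $\ell$ in $2D$ variables. Choose $r$ interior points of $\mathcal X^2$ at which interpolation in this space is uniquely solvable. By continuity, there are disjoint small cubes $K_1,\dots,K_r$ around them and a constant $A\ge1$ with the following property. For any choice of one node in each $K_j$, interpolation is uniquely solvable, and the Lagrange polynomials satisfy $\sum_j|L_j|\le A$ on $\mathcal X^2$.

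Call a dyadic cube *full* if each rescaled copy of $K_1,\dots,K_r$ inside it contains some $Z_i$. Given $z$, take the smallest full dyadic cube of side at least $h$ that contains $z$, and let $\rho(z)$ be its side. Interpolate the labels of the lowest-indexed point in each copy, and let $W(z)$ be the value at $z$. If there is no such cube, put $W(z)=0$ and $\rho(z)=2$. Then $|W|\le A$.

For $2h\le t<2$, the point $z$ lies in a dyadic cube with side in $[t/2,t]$. That cube fails to be full with probability at most $re^{-cst^{2D}}$. Hence, for all $t>0$,
$$\Pr(\rho(z)>t)\le Ce^{-ct/h},\qquad\text{and so}\qquad\mathbb E\rho(z)^{2\beta}\le Ch^{2\beta}.$$

Interpolation reproduces the Taylor polynomial of $\eta$ at $z$. Therefore $|\mathbb E[W(z)\mid Z_1,\dots,Z_s]-\eta(z)|\le C\rho(z)^\beta$. This gives the bias bound. It also bounds the covariance of the conditional means at $z$ and $z'$ by $Ch^{2\beta}$.

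Given the $Z_i$, the values $W(z)$ and $W(z')$ use disjoint sets of independent labels unless $\rho(z)+\rho(z')\ge|z-z'|$. That event has probability at most $Ce^{-c|z-z'|/h}$. The law of total covariance completes the proof. $\square$

## E Proof of Proposition 4

The likelihood ratio of the coins with mean $v+t$ to those with mean $v$ is $\prod_i(1+tY_i)$, where $Y_i=(\xi_i-v)/(\Lambda^2-v^2)$. Under $\mathbb E_v$, the $Y_i$ are independent and centred, with variance at most 1. So the $j$-th derivative of the ratio at $t=0$ has $L^2$ norm at most $j!\binom Nj^{1/2}$. For any fixed function $F$ of the coins, Cauchy-Schwarz gives
$$\Big|\frac{d^j}{dv^j}\mathbb E_vF\Big|\le2N^{j/2}(\mathbb E_vF^2)^{1/2},\qquad j=0,1,2.\tag{11}$$

Fix $v_0\in I=[2b,1-2b]$. On $[0,1]$, the function $w$ is 4-Lipschitz with values in $[1,2]$. Also $|T-v_0|\le|\bar\xi-v_0|$ and $|T-\bar\xi|\le(\bar\xi-v_0)^2/b$. Thus
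$$(T-v_0)w(T)=(\bar\xi-v_0)w(v_0)+F_1,\qquad w(T)=w(v_0)+F_2,$$
where $|F_1|\le C(\bar\xi-v_0)^2$ and $|F_2|\le C|\bar\xi-v_0|$. At $v=v_0$, their $L^2$ norms are $O(N^{-1})$ and $O(N^{-1/2})$.

Put $f(v)=\mathbb E_v[(T-v_0)w(T)]$ and $e(v)=\mathbb E_vw(T)\ge1$, so that $g=v_0+f/e$. By (11), at $v=v_0$,
$$f=O(N^{-1}),\qquad f'=w(v_0)+O(N^{-1/2}),\qquad f''=O(1),$$
$$e=w(v_0)+O(N^{-1/2}),\qquad e'=O(1),\qquad e''=O(N^{1/2}).$$
The quotient rule gives, uniformly on $I$,
$$g(v_0)=v_0+O(N^{-1}),\qquad g'(v_0)=1+O(N^{-1/2}),\qquad g''(v_0)=O(1).$$

For large $N_0$ we have $1/2\le g'\le2$ on $I$, and $g|_I$ has an inverse $\Gamma$ on $[4b,1-4b]$ with values in $[3b,1-3b]$. The first three claims follow. The last holds for $v\in I$ because $g'\le2$. For $v\notin I$ it holds because $|v-\Gamma(t)|\ge b$ and $|g(v)-t|\le1$. $\square$

## F Proof of Proposition 5

**The pilot.** Its batches have size of order $n\Delta_n$. By Proposition 3, their average has squared bias at most $C(n\Delta_n)^{-\beta/D}=C\Delta_n$ and variance at most $A^2\Delta_n$. Clipping only reduces the error, so $\mathbb E(\eta_0(z)-\eta(z))^2\le C\Delta_n$ for all $z$.

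In the next two steps we condition on $\eta_0$. The random functions $\xi_1,\dots,\xi_N$ are then independent and identically distributed. Put $\zeta=(\eta-T)w(T)$.

**The mean of $\zeta$.** The coins at $z$ have mean $v=\Gamma(\eta_0)+\Gamma'(\eta_0)(\mathbb EW_1-\eta_0)$. Taylor's formula and Proposition 3 give
$$|v-\Gamma(\eta)|\le C\big(h^\beta+(\eta_0-\eta)^2\big).\tag{12}$$
By (6) and Proposition 4, $|\mathbb E\zeta|$ obeys the same bound with a larger constant.

**The covariance of $\zeta$.** Let $\varrho$ be the correlation of $\xi_1(z)$ and $\xi_1(z')$. Each has variance at least $3\Lambda^2/4$. If $z$ and $z'$ lie in different cubes $Q$, the covariance of these coins equals $\mathrm{Cov}(V_1(z),V_1(z'))$. If they lie in the same cube, then $|z-z'|\le h$. In both cases,
$$|\varrho|\le C\big(h^{2\beta}+e^{-c|z-z'|/h}\big).$$

We now use the tensorization of correlation (Witsenhausen, 1975). Expand $\zeta(z)$ and $\zeta(z')$ in products of their standardized coins, with coefficients $\alpha_S$ and $\alpha'_S$ for $S\subseteq\{1,\dots,N\}$. Independence across batches gives
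$$|\mathrm{Cov}(\zeta(z),\zeta(z'))|=\Big|\sum_{S\ne\emptyset}\varrho^{|S|}\alpha_S\alpha'_S\Big|\le|\varrho|\sqrt{\mathrm{Var}\,\zeta(z)\,\mathrm{Var}\,\zeta(z')}\le\frac{C|\varrho|}N.$$
The last step holds because $\zeta$ is a Lipschitz function of $\bar\xi$.

**The error.** Since $d+d^\top=1$, identity (2) reads
$$p(x)-t_1(x)=\int_{y_1>x_1}(\mu+\mu^\top)\,\zeta(x,y)\,dy-\int_{y_1<x_1}(\mu+\mu^\top)\,\zeta(y,x)\,dy.$$
The weights are deterministic and at most $2M$, and $\iint e^{-c|y-y'|/h}\,dy\,dy'\le Ch^D$. So each integral has conditional variance at most $C(h^{2\beta}+h^D)/N$. Add the conditional means, average over the pilot, integrate over $x$, and apply (1):
$$\mathrm{Err}\le C\big(h^\beta+\Delta_n+(h^D/N)^{1/2}\big).$$
Substituting $h\asymp(N/n)^{1/(2D)}$ gives the stated bound.

**The loss.** We have $|T-\eta|\le|\bar\xi-v|+|v-\Gamma(\eta)|+|\Gamma(\eta)-\eta|$. By (12) and Proposition 4,
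$$\mathbb E(T-\eta)^2\le C(1/N+h^{2\beta}+\Delta_n).$$
Since $N\le2/\Delta_n$, we have $h^{2\beta}\le C\Delta_n\le2C/N$. Now (4) gives $\mathrm{Loss}\le C_1/N$. $\square$

## G Proof of Theorem 2

The first term was proved in Appendix B. It dominates when $\beta>D/2$, so assume $\beta\le D/2$. We use $\psi_i$, $\tau$ and $o(1)$ as in Appendices B and C. We build a target that is tilted towards large $\tau$, and show that every new point available to the sampler is tilted slightly less.

**The family.** Let $\chi_j^0$ be translates of one smooth, 1-periodic, $[0,1]$-valued function. We require that $\chi_j^0$ equals 1 on coarse cube $j$ and vanishes at periodic sup-distance at least $h/4$ from it. Put $\chi_j(y)=\chi_j^0(y)-\chi_j^0(y+e_1/2)$, where $e_1$ is the first coordinate vector. Then $\chi_j$ has mean zero, equals 1 on cube $j$, and is constant on the support of each $\psi_i$. Define
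$$\phi(x,y)=2^{-D-1}\sum_{i,j}\sigma_{ij}\psi_i(x)\chi_j(y).$$
It satisfies $|\phi|\le1$ and
$$\int\phi\,dy=\int\phi^\top dy=\int\phi\phi^\top dy=0,\qquad\mathbb E_\sigma\phi(x,y)^2\ge4^{-D-1}\sum_i\psi_i(x)^2.\tag{13}$$

Let $u(x,y)=1+\lambda\tau(x)(1+\phi(x,y))$ and $\mu\propto uu^\top(1-\gamma\phi^\top)$. By (8) and (13), the normalizing constant is $1+o(1)$, and $p=1+\lambda\tau+o(1)$. Also $\eta=(1-\gamma\phi^\top)/(2-\gamma\phi-\gamma\phi^\top)$. So these instances lie in $\mathcal P$ for small $\lambda,c_0$ and large $R$.

Up to a factor $1+o(1)$, a call at $x$ that returns $y$ has likelihood
$$\Big[1+\frac{\lambda\tau(x)\phi(x,y)}{1+\lambda\tau(x)}\Big]\cdot\Big[u(y,x)\big(1-\gamma\phi(y,x)\big)\Big].\tag{14}$$
For the analysis, *mark* each training pair independently with probability $\gamma(1-\phi^\top)/(1-\gamma\phi^\top)$. An unmarked pair then has likelihood $(1-\gamma)uu^\top$, up to $1+o(1)$. A marked pair has likelihood at most $C\gamma$.

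The *transcript* consists of the training pairs, the marks, the sampler's randomness and the calls $(x_t,y_t)_{t\le k}$. It determines the output $x^*$.

**Good transcripts.** Two points are *related* if they lie in the support of a common $\chi_j$. The points related to a given point lie in at most $C$ coarse cubes. Two pairs *collide* if their endpoints can be matched so that matched points are related. The likelihood factors of pairs that do not collide involve disjoint sets of signs $\sigma_{ij}$. So do $\phi(x,y)$ and $\phi(y,x)$ when $x$ and $y$ are unrelated.

A training pair is *active at time $t$* if it is marked, or if one of its endpoints shares a fine cube with one of $x_1,\dots,x_t$. A transcript is *good* if the training points lie in distinct fine cubes and, for each $t$:

1. $x_t$ and $y_t$ are unrelated;
2. $(x_t,y_t)$ collides with no earlier call and with no training pair active at time $t$;
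3. the fine cube of $y_t$ contains no training point and none of $x_1,y_1,\dots,x_{t-1},y_{t-1},x_t$.

Given the past, $y_t$ has density at most $M^2$. So the requirements on fine cubes fail with probability $o(1)$, and condition 1 fails with probability at most $Ch^D$ per call. A collision with a given pair has probability at most $Ch^D$, and is possible only if that pair has an endpoint related to $x_t$.

There are at most $2k$ earlier calls and unmarked active pairs. At most $CH$ marked pairs have an endpoint related to $x_t$, where $H$ is the largest number of marked pairs meeting one coarse cube. Each of these $h^{-D}$ counts is binomial with mean at most $C\gamma nh^D$. Hence $\mathbb EH\le\log\mathbb Ee^H\le D\log(1/h)+C\gamma nh^D$, and
$$\Pr(\text{not good})\le Ckh^D\big(k+\log(1/h)+\gamma nh^D\big)+o(1).$$

Take the largest admissible $h$ with $knh^{2D}\le c_1$. Then $h^{D-\beta}\le h^{D/2}\le(c_1/n)^{1/4}$. Since $k\le n^{1/8}$, we obtain for large $n$
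$$\Pr(\text{not good})\le Cc_1^{1/4}\gamma+o(1),\tag{15}$$
where $C$ does not depend on $c_1$.

**The posterior tilt.** Let $F$ be the union of the fine cubes that contain training points. Fix a good transcript with $x^*\notin F$, and let $l$ be the fine cube of $x^*$. Let $\Pi$ be the product of the likelihood factors, omitting the terms $1+o(1)$. The posterior mean of $\tau(x^*)$ is $\mathbb E_{\sigma,\omega}[\tau(x^*)\Pi]/\mathbb E_{\sigma,\omega}\Pi+o(1)$. We compute both averages by removing factors one at a time.

First remove the training pairs that are not active at time $k$. The two signs $\omega$ of such a pair appear nowhere else, so its factor averages to the constant $1-\gamma$. Then, for $t=k,\dots,1$, do the following.

- Average over the signs in $\phi(x_t,y_t)$. They appear in no other remaining factor, so the first bracket of (14) becomes 1.
- Average over the signs in $\phi(y_t,x_t)$ and the sign $\omega$ of the fine cube of $y_t$. The second bracket becomes 1. The only exception is in the numerator when $y_t$ lies in cube $l$. There, the product of this bracket and $\tau(x^*)$ becomes the constant
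$$\lambda\,\tilde\psi_l(x^*)\,\tilde\psi_l(y_t)\,\big(1-\gamma\,\mathbb E_\sigma\phi(y_t,x_t)^2\big).\tag{16}$$
- Remove any training pair that is active at time $t$ but not at time $t-1$. It is unmarked, and its signs $\omega$ now appear nowhere else.

Only the marked pairs remain, and they do not involve $\omega_l$. So, up to $o(1)$, the posterior mean of $\tau(x^*)$ equals (16) if some $y_t$ lies in cube $l$, and equals 0 otherwise.

**The test.** Consider the fine cubes on which $\sum_i\psi_i^2\ge1/2$ throughout. Let $G$ be the set of their points at which $|\tau|=1$. This set is not random, it has measure at least $c$ for large $R$, and $\int_G\tau=0$ because $\psi$ is odd. Hence $f=(\tau-\lambda)\mathbf 1_G$ satisfies $|f|\le2$ and $\int fp=o(1)$.

Let $r=\mathbb E\|\hat p-p\|_{TV}$. Since $p(F)=o(1)$,
$$\mathbb Ef(x^*)\ge-4r-o(1),\qquad\Pr(x^*\in F)\le r+o(1),\qquad\Pr(x^*\in G)\ge c-r.$$
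On a good transcript with $x^*\in G\setminus F$, the computation above and (13) show that the posterior mean of $f(x^*)$ is at most $-c\gamma+o(1)$. Outside $G$, $f$ vanishes. Therefore
$$-4r\le-c\gamma+Cr+C\Pr(\text{not good})+o(1),$$
with constants that do not depend on $c_1$. Choose $c_1$ small in (15) and $R$ large. Then $r\ge c\gamma\asymp(nk)^{-\beta/(2D)}$. $\square$

## H Proof of Proposition 6

Use the family of Appendix C. By (8),
$$p(x)=1+\lambda\gamma\,\tau(x)\int\phi(x,y)^2\,dy+o(1),$$
and $\phi^2$ does not depend on $\sigma$. A draw from the target has likelihood $p(x)$, and a call has likelihood $\mu(x,y)/p(x)$. So, up to a factor $1+o(1)$, the likelihood of all observations involves at most $m$ signs $\sigma_{ij}$. It involves $\omega_l$ only for the fine cubes of observed or queried points.

Given the observations, the learner's randomness and these signs, the remaining signs are within $o(1)$ of uniform in total variation. The derivation of (9) therefore still applies. Moreover, the posterior mean of $\phi$ is $o(1)$ outside a set of measure $2mh^{2D}$. This gives
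$$\Big|\mathbb E\int\kappa a\phi\Big|\le4mh^{2D}+o(1).$$
Take the largest admissible $h$ with $4mh^{2D}\le\gamma\nu^3/4$. Then (9) yields $\mathrm{Err}\ge c\gamma\asymp m^{-\beta/(2D-\beta)}$. $\square$
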